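\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathsf{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Sph}{\mathbb{S}^{d-1}}

\title{Sample Complexity of Smooth Sparse Coding via One Random Dictionary}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the generalization bound of Balasubramanian, Yu and Lebanon for smooth sparse coding. If some dictionary overfits the sample, then a dictionary drawn at random has a definite chance of being close to it and overfitting too. But the random dictionary is independent of the sample, so Hoeffding's inequality applies to it. Comparing the two probabilities proves the bound, with no net, covering number or union bound. The same comparison gives the fast rate, and the underlying estimate gives the covering theorem. The constants improve slightly, and incoherence of the dictionary is not needed.
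\end{abstract}

\section{Introduction}

A dictionary fitted to a sample is useful only if it also represents new data well. Balasubramanian, Yu and Lebanon~\cite{byl} studied this question for a reconstruction error smoothed by a kernel. Their main result (Theorem~2 there) bounds the gap between the population and empirical errors, uniformly over dictionaries with $K$ atoms in $\mathbb{R}^d$, by a quantity of order $\sqrt{dK\ln n/n}$. It comes with a covering theorem and a fast rate version (Theorems~1 and~3 there).

The existing proof is a chain of reductions. A ball in a normed space has a small net~\cite{cs}. A Lipschitz estimate carries this net to the unsmoothed error functions~\cite{vmb}, and Young's inequality carries it to the smoothed ones. Concentration and a union bound control the net, and approximation extends the control to the whole class. The fast rate uses a further proposition of~\cite{vmb}.

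We replace this chain by one estimate about a uniformly random dictionary and one exchange of the order of integration. This note contributes: (1) a proof of the main bound that discretizes nothing and quotes only Hoeffding's inequality, (2) the fast rate by the same argument, with leading constant $6$ in place of $9$, and (3) a direct proof of the covering theorem, on which the other two results no longer depend. The bounds in~\cite{byl} leave the scale of the kernel implicit. We make it explicit, and show in the appendix that they fail for an arbitrarily scaled kernel.

\section{Related work}

The closest earlier work is that of Vainsencher, Mannor and Bruckstein~\cite{vmb}, whose Lipschitz estimate we reprove and use. Later dimension-dependent analyses \cite{gribonval,ltx,ma} treat more general models, and also pass through covering numbers. The fast rates in~\cite{ltx} add Bernstein's inequality. Maurer and Pontil~\cite{mp} use Rademacher averages. Their bounds can be free of $d$, but grow polynomially in the $L_1$ radius of the codes, and so do not give the results considered here.

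The ideas we combine come from elsewhere. Shrinking a convex parameter set towards a point, to bound the chance that a random parameter lands near that point, is the device of Blum and Kalai~\cite{bk} for universal portfolios. Averaging over a prior in place of a union bound is the principle of PAC-Bayesian analysis \cite{stw,mcallester,catoni}; see~\cite{alquier} for a survey. Lemma~\ref{lem} is an elementary instance of that principle, needing neither relative entropy nor its variational formula. It is proved in the manner of the ghost sample lemma of~\cite{vc}, with an independent dictionary in place of an independent sample. The exponential moment used for the fast rate is standard \cite{hoeffding,catoni}, and the proof of Theorem~\ref{thm:cover} is the classical packing argument.

\section{Smooth Sparse Coding}

\textbf{Notations:} The samples $X_1,\dots,X_n$ are independent with law $\PP$ on the unit sphere $\Sph$. Their empirical measure is $\PP_n$, and $Qg$ stands for $\int g\,dQ$. The supremum norm on $\Sph$ is $|\cdot|_\infty$. The set of all dictionaries is the convex body
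\[
\B=\{D\in\mathbb{R}^{d\times K}:\ \text{every column of $D$ has Euclidean norm at most } 1\}.
\]
We fix $\lambda>0$ and $0\le\gamma<1$. In~\cite{byl} the dictionaries also satisfy a Babel function condition $\mu_s(D)\le\gamma$. Our results hold on all of $\B$, and we keep $\gamma$ only to match the constants.

The unsmoothed error of $D$ at $x$ is
\[
f_D(x)=\min_{\|\beta\|_1\le\lambda}\|x-D\beta\|_2 .
\]
Taking $\beta=0$ shows that $0\le f_D\le1$ on $\Sph$. Let $k(x,x')=\mathcal{K}_{h_1}(\rho(x,x'))$ be the measurable, symmetric weight given by a kernel $\mathcal{K}_{h_1}$ and a distance $\rho$. For $Q=\PP_n$ and $Q=\PP$, the local and total errors of~\cite{byl} are
\[
r_D(x)=\int f_D(x')\,k(x,x')\,dQ(x'),\qquad
\E_Q(r_D)=\iint f_D(x')\,k(x,x')\,dQ(x')\,dx .
\]
Here $dx$ may be any nonrandom $\sigma$-finite measure, such as Lebesgue measure, surface measure or $\PP$ itself.

The norm $|\mathcal{K}_{h_1}|_1$ is written in~\cite{byl} as an integral against $\PP$, and is used there as the constant in Young's inequality. For that use it must be taken against the measure over which the kernel is integrated. Accordingly, for a measure $\nu$ we put
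\[
L_\nu=\sup_{y\in\Sph}\int|k(x,y)|\,d\nu(x),\qquad\text{and}\qquad L=L_{dx},\qquad C=\frac{4\lambda L}{1-\gamma}.
\]
These norms are assumed positive and finite. By Fubini's theorem the total error is an ordinary expectation:
\[
\E_Q(r_D)=Qg_D,\qquad\text{where}\quad g_D=mf_D,\quad m(x')=\int k(x,x')\,dx,\quad |m|_\infty\le L .
\]

\textbf{Normalization:} In Theorems~\ref{thm:slow} and~\ref{thm:fast} we assume that the losses $g_D$ take values in $[0,1]$. This holds whenever $0\le m\le 1$, and in particular for every kernel that integrates to one, signed or not. The proof in~\cite{byl} makes the same assumption tacitly, since it applies a lemma on $[0,B]$-valued functions with $B=1$. If only $0\le m\le B$, the theorems apply to $k/B$.

\section{A Random Dictionary}

Let $V$ be uniformly distributed on $\B$ and independent of the sample. For $D\in\B$ and $0<\eta\le1$, set
\[
\B_D=(1-\eta)D+\eta\B .
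\]
This is a copy of $\B$ scaled by $\eta$, and it lies in $\B$ by convexity. Hence
\begin{equation}\label{eq:vol}
\Pr(V\in\B_D)=\eta^{dK}.
\end{equation}
If $V\in\B_D$, the columns of $V-D$ have norm at most $2\eta$, so $\|V\beta-D\beta\|_2\le2\lambda\eta$ whenever $\|\beta\|_1\le\lambda$. The minima defining $f_V$ and $f_D$ therefore differ by at most $2\lambda\eta$ at every point, and
\begin{equation}\label{eq:near}
|g_V-g_D|_\infty\le2\lambda L\eta,\qquad |r_V-r_D|_\infty\le2\lambda L_Q\eta\qquad\text{for all } V\in\B_D .
\end{equation}
These are the only facts about dictionaries that we need.

\section{Sample Complexity of Smooth Sparse Coding}

We number the theorems as in~\cite{byl}. The covering theorem comes first, but a reader interested in generalization may skip it.

\begin{thm}\label{thm:cover}
Let $Q$ be any measure for which the functions $r_D$ are defined, and let $\mathcal{D}\subseteq\B$. For $0<\epsilon\le4\lambda L_Q/(1-\gamma)$, the class $\{r_D:D\in\mathcal{D}\}$ contains an $\epsilon$-cover of itself in $|\cdot|_\infty$ of size at most
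\[
\left(\frac{4\lambda L_Q}{\epsilon(1-\gamma)}\right)^{dK}.
\]
For larger $\epsilon$, where this expression is less than one, a single function suffices.
\end{thm}

\begin{proof}
Take $\eta=\min\{1,\epsilon(1-\gamma)/(4\lambda L_Q)\}$. If $|r_D-r_{D'}|_\infty>\epsilon$, then $\B_D$ and $\B_{D'}$ are disjoint by~\eqref{eq:near}. By~\eqref{eq:vol}, a family in the class whose mutual distances exceed $\epsilon$ has at most $\eta^{-dK}$ members. A largest such family is an $\epsilon$-cover.
\end{proof}

We now state the main result.

\begin{thm}\label{thm:slow}
Let $t>0$ and $C\sqrt n\ge1$. With probability at least $1-e^{-t}$, every $D\in\B$ satisfies
\[
\E_{\PP}(r_D)\le\E_{\PP_n}(r_D)+\sqrt{\frac{dK\ln(C\sqrt n)+t}{2n}}+\frac1{\sqrt n}.
\]
\end{thm}

Since $\sqrt{y+z}\le\sqrt y+\sqrt z$, this implies the bound of~\cite{byl},
\begin{equation}\label{eq:slow}
\E_{\PP}(r_D)\le\E_{\PP_n}(r_D)+\sqrt{\frac{dK\ln\big(4\sqrt n\,\lambda L/(1-\gamma)\big)}{2n}}+\sqrt{\frac t{2n}}+\sqrt{\frac4n}.
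\end{equation}
The condition $C\sqrt n\ge1$ says exactly that the first square root in~\eqref{eq:slow} is real. The theorem rests on the next lemma, which turns a tail bound for one dictionary into a bound for all of them.

\begin{lem}\label{lem}
Let $a,b,t>0$ and $0<\eta\le1$, and put $u=dK\ln(1/\eta)+t$. Suppose that $\Pr(\PP g_D>a\PP_ng_D+b)\le e^{-u}$ for each fixed $D\in\B$. Then, with probability at least $1-e^{-t}$,
\[
\PP g_D\le a\PP_ng_D+b+2(1+a)\lambda L\eta\qquad\text{for all } D\in\B .
\]
\end{lem}

\begin{proof}
Let $A$ be the set of samples for which some $D$ violates the conclusion.\footnote{The function $g_D(x)$ is measurable in $x$, and continuous in $D$ uniformly in $x$. So it is jointly measurable, and $A$ is measurable because $D$ may be restricted to a countable dense set. The violating $D$ need not be chosen measurably.} For such a sample and such a $D$, \eqref{eq:near} gives $\PP g_V>a\PP_ng_V+b$ whenever $V\in\B_D$. Hence
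\[
\eta^{dK}\Pr(A)\ \le\ \Pr(\PP g_V>a\PP_ng_V+b)\ \le\ e^{-u}=\eta^{dK}e^{-t}.
\]
The first inequality fixes the sample and uses~\eqref{eq:vol}. The second fixes $V$ and uses the hypothesis.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:slow}]
Hoeffding's inequality~\cite{hoeffding} states that $\Pr\big(\PP g>\PP_ng+\sqrt{u/(2n)}\big)\le e^{-u}$ for any fixed measurable $g$ with values in $[0,1]$ and any $u>0$. Apply the lemma with $a=1$, $b=\sqrt{u/(2n)}$ and $\eta=1/(C\sqrt n)$, and note that $4\lambda L\eta\le1/\sqrt n$.
\end{proof}

A different choice of $a$ and $b$ gives the fast rate.

\begin{thm}\label{thm:fast}
Let $t>0$ and $Cn\ge1$. With probability at least $1-e^{-t}$, every $D\in\B$ satisfies
\[
\E_{\PP}(r_D)\le1.1\,\E_{\PP_n}(r_D)+6\,\frac{dK\ln(Cn)+t}{n}+\frac{1.05}{n}.
\]
\end{thm}

\begin{proof}
Fix $D$ and write $g=g_D$. By convexity, $(5/6)^y\le1-y/6$ for $0\le y\le1$. Since $6\ln(6/5)<1.1$, independence gives
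\[
\E\,e^{-1.1\,n\PP_ng/6}\le\E\,(5/6)^{n\PP_ng}\le(1-\PP g/6)^n\le e^{-n\PP g/6}.
\]
By Markov's inequality, $\Pr(\PP g>1.1\,\PP_ng+6u/n)\le e^{-u}$. Apply the lemma with $a=1.1$, $b=6u/n$ and $\eta=1/(Cn)$, and note that $4.2\lambda L\eta\le1.05/n$.
\end{proof}

As soon as $dK\ln(Cn)\ge0.35$, the last term can be absorbed, and we obtain the bound of~\cite{byl},
\begin{equation}\label{eq:fast}
\E_{\PP}(r_D)\le1.1\,\E_{\PP_n}(r_D)+9\,\frac{dK\ln\big(4n\lambda L/(1-\gamma)\big)+t}{n}.
\end{equation}
That paper assumes $dK>20$, $\lambda>e/4$ and $n\ge5000$. The first assumption makes $Cn\ge1.02$ sufficient, and the other two give $Cn>5000eL$. So our condition is automatic for $L\ge10^{-4}$, whereas a kernel that integrates to one has $L\ge1$. Some lower bound on $L$ is necessary for~\eqref{eq:fast} (see the appendix).

The proofs use only the range of the losses and their Lipschitz dependence on $D$, so they cover two variants that appear in~\cite{byl}. The squared error $mf_D^2$ satisfies~\eqref{eq:near} with an extra factor $2$, because $0\le f_D\le1$; the theorems then hold with $2C$ in place of $C$. The convolved loss $g_D(x')=\int f_D(x)k(x,x')\,dx$ satisfies~\eqref{eq:near} as written, so under the same normalization the theorems hold for it unchanged. If that normalization is known only for a subfamily of dictionaries, truncate every $g_D$ to $[0,1]$. This preserves~\eqref{eq:near} and gives the bounds on that subfamily.

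\section{Discussion and Future work}

The usual argument uses a ratio of volumes to bound the size of a net, and then uses the size of the net to bound a probability. The ratio~\eqref{eq:vol} is already a probability, and using it directly removes the steps in between. The proof also clarifies the parameters. Incoherence plays no role for $L_1$-constrained codes, so one may always take $\gamma=0$. For a kernel that integrates to one we have $g_D=f_D$, so the total error does not depend on the kernel at all.

The last fact holds because the error analyzed in~\cite{byl}, and here, chooses a separate code for each point inside the smoothing integral. The training objective of~\cite{byl} shares one code across a neighborhood, and is not linear in $\PP_n$. A natural next step is to prove a tail bound for that objective at a fixed dictionary, and then make it uniform as in Lemma~\ref{lem}.

\begin{thebibliography}{99}

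\bibitem{alquier} P.~Alquier. User-friendly introduction to PAC-Bayes bounds. \emph{Foundations and Trends in Machine Learning}, 17(2):174--303, 2024.

\bibitem{byl} K.~Balasubramanian, K.~Yu, and G.~Lebanon. Smooth sparse coding via marginal regression for learning sparse representations. arXiv:1210.1121, 2012. Also in \emph{ICML}, PMLR 28(3):289--297, 2013. We refer to the arXiv version.

\bibitem{bk} A.~Blum and A.~Kalai. Universal portfolios with and without transaction costs. \emph{Machine Learning}, 35:193--205, 1999.

\bibitem{catoni} O.~Catoni. \emph{PAC-Bayesian Supervised Classification: The Thermodynamics of Statistical Learning}. IMS Lecture Notes--Monograph Series 56, 2007.

\bibitem{cs} F.~Cucker and S.~Smale. On the mathematical foundations of learning. \emph{Bulletin of the AMS}, 39:1--49, 2002.

\bibitem{gribonval} R.~Gribonval, R.~Jenatton, F.~Bach, M.~Kleinsteuber, and M.~Seibert. Sample complexity of dictionary learning and other matrix factorizations. \emph{IEEE Transactions on Information Theory}, 61, 2015. arXiv:1312.3790.

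\bibitem{hoeffding} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58:13--30, 1963.

\bibitem{ltx} T.~Liu, D.~Tao, and D.~Xu. Dimensionality-dependent generalization bounds for $k$-dimensional coding schemes. \emph{Neural Computation}, 28, 2016. arXiv:1601.00238.

\bibitem{ma} B.~Ma, A.~Magner, M.~McNeil, and P.~Bogdanov. Multi-dictionary learning for low rank sparse coding. arXiv:2509.10033, 2025.

\bibitem{mp} A.~Maurer and M.~Pontil. $K$-dimensional coding schemes in Hilbert spaces. \emph{IEEE Transactions on Information Theory}, 56, 2010. arXiv:1002.0832.

\bibitem{mcallester} D.~McAllester. Some PAC-Bayesian theorems. In \emph{COLT}, 1998.

\bibitem{stw} J.~Shawe-Taylor and R.~Williamson. A PAC analysis of a Bayesian estimator. In \emph{COLT}, 1997.

\bibitem{vmb} D.~Vainsencher, S.~Mannor, and A.~M. Bruckstein. The sample complexity of dictionary learning. \emph{Journal of Machine Learning Research}, 12:3259--3281, 2011.

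\bibitem{vc} V.~N. Vapnik and A.~Ya. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. \emph{Theory of Probability and Its Applications}, 16:264--280, 1971.

\end{thebibliography}

\section{Appendix}

\subsection{The scale of the kernel cannot be arbitrary}

Take $d=K=5$, $\lambda=1$, $\gamma=0$, $n=5000$, $D=I$, and $\PP$ uniform on the sphere. These satisfy all the explicit hypotheses of Theorems~2 and~3 of~\cite{byl}. Let $dx$ be Lebesgue measure, let $\rho$ be Euclidean distance, and take a nonnegative kernel of total mass $L$, so that $g_I=Lf_I$.

The function $f_I$ is continuous, vanishes at the first coordinate vector, and is positive at $(1,\dots,1)/\sqrt5$. Thus $p=\PP f_I>0$, and with some probability $q>0$ all the samples fall in $\{f_I<p/2\}$. On this event,
\[
\E_{\PP}(r_I)-\E_{\PP_n}(r_I)\ \ge\ \E_{\PP}(r_I)-1.1\,\E_{\PP_n}(r_I)\ \ge\ 0.45\,pL .
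\]
Neither $p$ nor $q$ depends on $L$. Fix $t$ with $e^{-t}<q$. The remainder terms in~\eqref{eq:slow} and~\eqref{eq:fast} are $O(\ln L)$ as $L\to\infty$, so for large $L$ both bounds fail with probability greater than $e^{-t}$. A normalization is therefore necessary.

As $L\to0$, the right side of~\eqref{eq:fast} tends to $-\infty$ while the left side stays nonnegative. So~\eqref{eq:fast} also needs a lower bound on $L$.

\end{document}
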